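# A Short Proof of Uniform Validity for Clustered Cross-Fitted Anderson–Rubin Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Meng (2026) that the clustered cross-fitted Anderson–Rubin test has uniformly correct asymptotic size in partially linear instrumental-variables models. The proof measures nuisance error in a norm that controls both the sum of the cluster scores and their self-normalization. One remainder bound then replaces the separate arguments for oracle equivalence and for the estimated covariance. The same bound yields the companion theorem on the score test. Our hypotheses formalize the conditions described in Meng's main text, whose exact wording is in an unposted supplement.

**Keywords:** Anderson–Rubin test, Cross-fitting, Clustered data, Self-normalization, Weak instruments.

## 1. Introduction

The Anderson–Rubin (AR) test evaluates a moment condition at the hypothesized parameter, so its null distribution does not depend on instrument strength (Anderson and Rubin, 1949). In double machine learning (DML), the moment contains regression functions learned on other folds of the sample. Validity requires that these fitted functions have a negligible effect on the statistic, uniformly over the laws considered.

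Meng (2026, Theorem 1) proves this for the partially linear instrumental-variables (PLIV) model with clustered data. Cluster sizes may be random, folds may depend on them, and dependence inside a cluster is arbitrary. The proof is described there as having three parts: oracle equivalence, a central limit theorem, and covariance consistency. This is the usual plan in DML. It analyzes the fitted functions twice, once in the sum of the scores and once in the sum of their outer products.

We analyze them once. For a matrix $x$ with rows $x_1',\dots,x_G'$, one per cluster, define the norm

$$
\|x\|_+^2=\Big\|\sum_c x_c\Big\|^2+\sum_c\|x_c\|^2 .
$$

It has two immediate properties:

$$
\mathbb E\|x\|_+^2=2\sum_c\mathbb E\|x_c\|^2\quad\text{for independent centered rows,}\tag{1}
$$

$$
\|x\|_+\le\sqrt2\,\sum_c\|x_c\|\quad\text{for arbitrary rows.}\tag{2}
$$

The error in an orthogonal score is a centered term plus a product term. Property (1) handles the first and property (2) the second. The triangle inequality then transfers the bound to the statistic.

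This gives one main result and two by-products.

- **A short proof of uniform AR validity.** Theorem 1 follows from one deterministic inequality, one remainder bound, and the Lindeberg central limit theorem. No outer product of estimated scores is expanded. We use no fourth moments, bounded fits, or balanced folds.
- **Rates in held-out norms.** The theorem also holds when nuisance error is measured on the inference observations. No domination condition is then needed (Proposition 1).
- **Score inference.** Applying the remainder bound to the Jacobian proves uniform validity of the score test (Theorem 2).

One qualification concerns the comparison with the source. Meng's Conditions C1–C8 and their proof are in a supplement that is available on request and that we have not seen. Section 2.3 states our hypotheses in full and derives them from the standard form of each requirement in Meng's main text. We cannot certify a word-for-word match.

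### 1.1 Related literature

The theorems reproved here are due to Meng (2026). That paper credits the i.i.d. AR result and the nested splitting protocol to work of Çetin. Ma (2026) develops identification-robust DML inference for independent observations, and Chiang et al. (2022) study DML with multiway clustering under strong identification.

Conditioning on the training folds and applying Markov's inequality is the basic device of Chernozhukov et al. (2018). They treat linearization and variance estimation in separate theorems, both using mean-square convergence of the estimated score. The streamlined account of Chernozhukov, Newey and Singh (2023) also has a separate variance theorem, which uses a fourth moment of the score and a uniform bound on one fitted function. Under our conditions, the estimated score need not have a finite second moment.

The closest argument is that of Shah and Peters (2020, Theorem 6), for a scalar product of residuals with i.i.d. data under conditional independence. We use their decomposition of that product. The observation that the product rate also suffices for studentization is theirs as well. They bound the numerator and denominator separately. Our contribution is to make these a single estimate, valid for vector scores and size-dependent cluster folds.

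Proving uniformity along sequences of laws is standard (Andrews, Cheng and Guggenberger, 2020). The last step for the score test is the conditioning argument of Kleibergen (2005); see also Andrews and Guggenberger (2017).

Section 2 gives the model and conditions, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model and Conditions

### 2.1 Setup

There are $G$ clusters. Cluster $c$ has finite size $n_c\ge1$ and observations $(Y_i,D_i,Z_i,W_i)$, $i\in c$. Put $n=\sum_c n_c$. The instrument $Z$ has fixed dimension $d$, and

$$
Y=\tau_0D+g_0(W)+\zeta,\qquad \mathbb E[\zeta\mid Z,W]=0 .
$$

Let $\mu_0,r_0,\pi_0$ be the conditional means of $Y,D,Z$ given $W$, and let $\tilde Y,\tilde D,\tilde Z$ be the corresponding residuals. Then $\tilde Y-\tau_0\tilde D=\zeta$. The oracle cluster score and its second moment are

$$
S_c=\sum_{i\in c}\tilde Z_i\zeta_i,\qquad \Sigma=\mathbb E[S_cS_c'] .
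$$

The law $P$ of a cluster ranges over a class $\mathcal P_G$, and all population quantities may depend on it. We write $V=o_P(s)$ if $\sup_{P\in\mathcal P_G}P(|V|>\varepsilon s)\to0$ for every $\varepsilon>0$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

### 2.2 Cross-fitted scores

The clusters are partitioned into a fixed number of folds $I_k$. Fold $k$ is scored with fitted functions $(\hat\mu_{-k},\hat r_{-k},\hat\pi_{-k})$. For $c\in I_k$, set

$$
\hat S_c(t)=\sum_{i\in c}\{Z_i-\hat\pi_{-k}(W_i)\}\big[Y_i-\hat\mu_{-k}(W_i)-t\{D_i-\hat r_{-k}(W_i)\}\big].
$$

At $t=\tau_0$, only two error functions matter:

$$
a_k=\hat\pi_{-k}-\pi_0,\qquad b_k=(\hat\mu_{-k}-\mu_0)-\tau_0(\hat r_{-k}-r_0).
$$

For an observation $i$ in fold $k$, abbreviate $a_i=a_k(W_i)$ and $b_i=b_k(W_i)$. Then

$$
\hat S_c:=\hat S_c(\tau_0)=\sum_{i\in c}(\tilde Z_i-a_i)(\zeta_i-b_i).\tag{3}
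$$

### 2.3 Sampling, moment, and rate conditions

In expectations given $n_c$, variables without an index refer to a uniformly drawn member of cluster $c$. The restrictions below therefore hold whenever they hold for each member. The constant $M$ does not depend on $G$ or $P$. The norm $\|f\|_P$ is the $L^2$ norm under a reference law for the controls, such as their marginal law.

**H1 (Sampling and splitting).** The clusters, including their sizes, are i.i.d. The auxiliary randomization $U$ is independent of the data given the sizes. The folds are determined by $U$ and the sizes. The fits for fold $k$ are measurable with respect to

$$
\mathcal F_k=\sigma(U,\ n_1,\dots,n_G,\ \text{the clusters outside }I_k).
$$

**H2 (Centering).** $\mathbb E S_c=0$, $\ \mathbb E[\zeta\mid W,n_c]=0$, and $\mathbb E[\tilde Z\mid W,n_c]=0$.

**H3 (Conditional moments and domination).**

(a) $\mathbb E[\zeta^2+\|\tilde Z\|^2\mid W,n_c]\le M$.

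(b) $\mathbb E[\|f(W)\|^2\mid n_c]\le M\|f\|_P^2$ for every measurable $f$.

**H4 (Oracle score).** The matrix $\Sigma$ is finite and positive definite, and $\|\Sigma^{-1/2}S_c\|^2$ is uniformly integrable over $G$ and $P\in\mathcal P_G$.

**H5 (Rates).** With $s^2=G\lambda_{\min}(\Sigma)$, every fold satisfies

$$
\Big(\sum_c n_c^2\Big)^{1/2}\big(\|a_k\|_P+\|b_k\|_P\big)+n\,\|a_k\|_P\|b_k\|_P=o_P(s).
$$

Table 1 relates these conditions to the requirements in Meng (2026, Sections 3.1 and 3.2.1).

**Table 1. Source requirements and the conditions they imply**

| Requirement in the source | Standard form | Gives |
|---|---|---|
| I.i.d. clusters and cluster-level splitting | Size-based folds; fitting, tuning, and selection outside the inference fold | H1 |
| Exogeneity and stable conditional means given size | $\mathbb E[\zeta\mid Z,W,n_c]=0$ and $\mathbb E[Z\mid W,n_c]=\pi_0(W)$ | H2 |
| Conditional moment and domination bounds | As displayed in H3 | H3 |
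| Score moments and nonsingular covariance | $\mathbb E\Vert S_c\Vert^{2+\epsilon}\le M$ for some $\epsilon>0$, and $\lambda_{\min}(\Sigma)\ge1/M$ | H4 |
| Controlled sizes, nuisance rates, and product rate | $\mathbb E n_c^2\le M$, $\ \Vert a_k\Vert_P+\Vert b_k\Vert_P=o_P(1)$, and $\sqrt G\,\Vert a_k\Vert_P\Vert b_k\Vert_P=o_P(1)$ | H5 |

The second row gives H2 by iterated expectations. The fourth bounds the $(2+\epsilon)$th moment of $\Sigma^{-1/2}S_c$, which gives H4, and also gives $s^2\ge G/M$. In the fifth, Markov's inequality shows that $n\le\sum_c n_c^2=O_P(G)$ uniformly, and H5 follows. Rates stated for the three nuisances separately transfer through

$$
\|b_k\|_P\le\|\hat\mu_{-k}-\mu_0\|_P+|\tau_0|\,\|\hat r_{-k}-r_0\|_P .
$$

Condition H5 also permits cluster sizes that grow with $G$. None of the conditions restricts the relevance $\mathbb E[\tilde Z\tilde D]$, which may be zero.

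## 3. Identification-Robust Inference

### 3.1 The Anderson–Rubin statistic

For a $G\times d$ matrix $x$, let

$$
A(x)=\Big(\sum_c x_c\Big)'(x'x)^{-1}\Big(\sum_c x_c\Big),\qquad x'x=\sum_c x_cx_c',
$$

with any convention when $x'x$ is singular. The clustered AR statistic is $\mathrm{AR}_G(t)=A(\hat S(t))$, where $\hat S(t)$ has rows $\hat S_c(t)'$.

**Theorem 1 (Uniform size of the clustered cross-fitted AR test).** *Under H1–H5, for every $\alpha\in(0,1)$,*

$$
\sup_{P\in\mathcal P_G}\Big|P\{\mathrm{AR}_G(\tau_0)>\chi^2_{d,1-\alpha}\}-\alpha\Big|\longrightarrow0\qquad\text{as }G\to\infty .
$$

*Equivalently, the set $\{t:\mathrm{AR}_G(t)\le\chi^2_{d,1-\alpha}\}$ contains $\tau_0$ with probability tending to $1-\alpha$, uniformly over $\mathcal P_G$.*

The whole proof is in Appendix A.1. It does not use the two results that follow.

### 3.2 Rates in held-out norms

Nuisance rates are sometimes stated through the errors realized on the inference folds, as in Proposition 1 of Meng (2026). The theorem holds under that convention too.

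**Proposition 1 (Held-out rates).** *Theorem 1 remains true if H3(b) is dropped and H5 is replaced by*

$$
\Big\{\sum_c n_c\sum_{i\in c}(\|a_i\|^2+b_i^2)\Big\}^{1/2}+\sum_i\|a_i\|\,|b_i|=o_P(s).\tag{4}
$$

Suppose that sizes are bounded and $\lambda_{\min}(\Sigma)\ge1/M$. By Cauchy–Schwarz, (4) then follows from consistency and the product rate in the held-out empirical $L^2$ norm. The proof of the proposition is in Appendix A.2.

### 3.3 The score statistic

Let $Q_c=-\sum_{i\in c}\tilde Z_i\tilde D_i$ and $\gamma=\mathbb E Q_c$. Let $\hat Q_c$ be the same sum with cross-fitted residuals. Write $\hat m$ and $\hat g$ for the averages of $\hat S_c$ and $\hat Q_c$ over clusters, and set

$$
\hat\Sigma=\frac1G\sum_c\hat S_c\hat S_c',\qquad
\hat C=\frac1G\sum_c(\hat Q_c-\hat g)\hat S_c',\qquad
\hat J=\hat g-\hat C\hat\Sigma^{-1}\hat m .
$$

The score statistic at the true value is

$$
\mathrm K_G(\tau_0)=\frac{G\,(\hat m'\hat\Sigma^{-1}\hat J)^2}{\hat J'\hat\Sigma^{-1}\hat J}.
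$$

It requires conditions on the Jacobian, corresponding to Meng's treatment-nuisance conditions and K1. Put $C=\operatorname{Cov}(Q_c,S_c)$ and $\Lambda=\operatorname{Var}(Q_c)-C\Sigma^{-1}C'$.

**H6 (Jacobian).**

(a) $\mathbb E[\tilde D\mid W,n_c]=0$ and $\mathbb E[\tilde D^2\mid W,n_c]\le M$.

(b) H5 also holds with $\hat r_{-k}-r_0$ in place of $b_k$.

(c) For some fixed $\epsilon>0$, $\mathbb E\|(S_c',Q_c'-\gamma')\|^{2+\epsilon}\le M$.

(d) $\lambda_{\min}(\Sigma)\ge1/M$ and $\operatorname{tr}\Lambda\ge1/M$.

**Theorem 2 (Uniform size of the cross-fitted score test).** *Under H1–H6, for every $\alpha\in(0,1)$,*

$$
\sup_{P\in\mathcal P_G}\Big|P\{\mathrm K_G(\tau_0)>\chi^2_{1,1-\alpha}\}-\alpha\Big|\longrightarrow0 .
$$

The proof is in Appendix A.3. Taking $n_c=1$ gives the i.i.d. case of both theorems.

## 4. Discussion and Conclusion

The estimated covariance needs no analysis of its own because the usual bounds for the numerator already control it. For a centered remainder, the expected squared sum equals the expected sum of squares. For a product remainder, the sum of norms dominates both the norm of the sum and the root sum of squares. What is left of covariance consistency is a one-line law of large numbers for the i.i.d. oracle scores.

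The argument adapts to other forms of the moment conditions. Condition H3 serves only to bound the two expectations in (5) and (6) below. For example, H3(a) may be replaced by a fourth-moment bound on $(\zeta,\tilde Z)$ given $n_c$, provided the first term of H5 uses $L^4$ norms. One then applies Cauchy–Schwarz in the last step of (5).

The results are asymptotic in the number of clusters, with the numbers of instruments and folds fixed. They give no finite-sample coverage guarantee and make no claim about power.

## Appendix A. Proofs

We quote the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $G$, let $X_1,\dots,X_G$ be i.i.d. centered vectors. If their covariance converges to $V$ and $\|X_1\|^2$ is uniformly integrable over $G$, then $G^{-1/2}\sum_cX_c\Rightarrow\mathcal N(0,V)$.

### A.1 Proof of Theorem 1

**Lemma 1 (Deterministic comparison).** *Let $x,y$ be $G\times d$ matrices with $\delta:=\|x'x-I\|+\|y-x\|_+<1$. Then $y'y$ is invertible and*

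$$
\frac{\|\sum_cx_c\|-\delta}{1+\delta}\le\sqrt{A(y)}\le\frac{\|\sum_cx_c\|+\delta}{1-\delta}.
$$

*Proof.* For a unit vector $u$, the triangle inequality and the bound $|t-1|\le|t^2-1|$ for $t\ge0$ give

$$
\big|\|yu\|-1\big|\le\|(y-x)u\|+\big|\|xu\|^2-1\big|\le\delta .
$$

So the eigenvalues of $y'y$ lie in $[(1-\delta)^2,(1+\delta)^2]$. Also $\|\sum_cy_c-\sum_cx_c\|\le\delta$. Inserting these two facts in the definition of $A(y)$ gives the claim. ∎

**Lemma 2 (Remainder bound).** *Under H1–H5, $\|\hat S-S\|_+=o_P(s)$.*

*Proof.* By (3), $\hat S_c-S_c=B_c-L_c$, where

$$
L_c=\sum_{i\in c}(a_i\zeta_i+\tilde Z_ib_i),\qquad B_c=\sum_{i\in c}a_ib_i .
$$

The number of folds is fixed, so by the triangle inequality we may treat one fold $k$ and set all other rows of $L$ and $B$ to zero. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We work on the $\mathcal F_k$-measurable event that $\|a_k\|_P$ and $\|b_k\|_P$ are finite, whose probability tends to one.

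By H1, conditioning on $\mathcal F_k$ fixes the fold and the functions $a_k,b_k$. The clusters in the fold remain independent, each with its law given its own size. By H2, $\mathbb E_kL_c=0$.

Put $e_i^2=\|a_i\|^2+b_i^2$ and $v_i^2=\zeta_i^2+\|\tilde Z_i\|^2$. Cauchy–Schwarz gives $\|a_i\zeta_i+\tilde Z_ib_i\|\le e_iv_i$, and hence $\|L_c\|^2\le n_c\sum_{i\in c}e_i^2v_i^2$. By (1) and H3,

$$
\mathbb E_k\|L\|_+^2\le2\sum_{c\in I_k}n_c\,\mathbb E_k\sum_{i\in c}e_i^2v_i^2
\le2M^2\Big(\sum_cn_c^2\Big)\big(\|a_k\|_P^2+\|b_k\|_P^2\big).\tag{5}
$$

By (2), Cauchy–Schwarz, and H3(b),

$$
\mathbb E_k\|B\|_+\le\sqrt2\sum_{c\in I_k}\mathbb E_k\sum_{i\in c}\|a_i\|\,|b_i|
\le\sqrt2\,M\,n\,\|a_k\|_P\|b_k\|_P .\tag{6}
$$

Thus $R=\|B-L\|_+/s$ satisfies $\mathbb E_kR=o_P(1)$ by H5. The conditional Markov inequality gives

$$
P(R>\varepsilon)\le\mathbb E\min(1,\mathbb E_kR/\varepsilon)\to0
$$

uniformly over $\mathcal P_G$. ∎

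*Proof of Theorem 1.* It suffices to show $\mathrm{AR}_G(\tau_0)\Rightarrow\chi^2_d$ along an arbitrary sequence $P_G\in\mathcal P_G$. Indeed, the limit law is continuous, and $P_G$ can be chosen within $1/G$ of the supremum. Put

$$
X_c=\Sigma^{-1/2}S_c,\qquad x_c=G^{-1/2}X_c,\qquad y_c=(G\Sigma)^{-1/2}\hat S_c .
$$

The function $A$ is unchanged when one invertible matrix is applied to every row, so $\mathrm{AR}_G(\tau_0)=A(y)$ whenever $y'y$ is invertible. By Lemma 2,

$$
\|y-x\|_+\le\|\hat S-S\|_+/s\to_p0 .
$$

The $X_c$ do not involve the folds. They are i.i.d. and centered with covariance $I$, so H4 and Lindeberg–Feller give $\sum_cx_c\Rightarrow\mathcal N(0,I)$.

Next, split $X_cX_c'$ according to whether $\|X_c\|\le t$. Bounding the first part by its variance in Frobenius norm and the second by its mean gives

$$
\mathbb E\|x'x-\mathbb E X_1X_1'\|\le t^2G^{-1/2}+2\,\mathbb E\big[\|X_1\|^2\mathbf 1\{\|X_1\|>t\}\big].\tag{7}
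$$

With $t=G^{1/8}$, this tends to zero by H4. Hence $\delta\to_p0$ in Lemma 1, and

$$
\mathrm{AR}_G(\tau_0)=\Big\|\sum_cx_c\Big\|^2+o_p(1)\Rightarrow\chi^2_d .\qquad∎
$$

### A.2 Proof of Proposition 1

Only Lemma 2 needs a new proof. Keep its notation, and let sums over $c$ run through $I_k$. By (2) and (4), $\|B\|_+=o_P(s)$. To bound $L$, define

$$
w_i=\frac{n_ce_i}{s}\quad(i\in c),\qquad T_c=\frac1{n_c}\sum_{i\in c}w_i^2,\qquad\theta=\sum_c\mathbb E_k\min(T_c,1).
$$

Condition (4) gives $\sum_cT_c=o_P(1)$. The $T_c$ are independent given $\mathcal F_k$, and $\exp(-t)\le1-\min(t,1)/2$ for $t\ge0$. Therefore

$$
\mathbb E_k\exp\Big(-\sum_cT_c\Big)\le\exp(-\theta/2).
$$

The expectation of the left side tends to one uniformly, so $\theta=o_P(1)$.

Now put

$$
H=\sum_c\frac1{n_c}\sum_{i\in c}v_i^2\min(w_i^2,1).
$$

Given $\mathcal F_k$, the $w_i$ in a cluster are values of one function at the points $W_i$. Condition H3(a) and concavity of $\min(\cdot,1)$ give $\mathbb E_kH\le M\theta$. Hence $H=o_P(1)$.

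Split $L_c=L_c^{\le}+L_c^{>}$ by separating the observations with $w_i\le1$ from those with $w_i>1$. This truncation depends only on $W_i$ and $\mathcal F_k$, so H2 gives $\mathbb E_kL_c^{\le}=0$. The $i$th summand of $L_c$ has norm at most $sw_iv_i/n_c$. Cauchy–Schwarz, with (1) and (2) respectively, yields

$$
\mathbb E_k\|L^{\le}\|_+^2\le2s^2\,\mathbb E_kH,\qquad
\|L^{>}\|_+\le\sqrt2\,s\Big(H\sum_cT_c\Big)^{1/2}.
$$

Both parts are therefore $o_P(s)$, the first by the conditional Markov inequality. ∎

### A.3 Proof of Theorem 2

By H6, $s$ is of exact order $\sqrt G$. The proof of Lemma 2 does not use $\mathbb ES_c=0$. It therefore applies with $(\tilde D,\hat r_{-k}-r_0)$ in place of $(\zeta,b_k)$, and gives $\|\hat Q-Q\|_+=o_P(\sqrt G)$.

Let $x$ have rows $G^{-1/2}(S_c',Q_c'-\gamma')$, and let $y$ have rows $G^{-1/2}(\hat S_c',\hat Q_c'-\gamma')$. Then $\rho:=\|y-x\|_+=o_P(1)$.

Take any sequence of laws and any subsequence. Put $\kappa=(1+\sqrt G\|\gamma\|)^{-1}$. By compactness, there is a further subsequence along which the covariance of $(S_c,Q_c)$ converges to some $V$ and

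$$
(\kappa,\ \kappa\sqrt G\,\gamma)\to(\kappa_0,h),\qquad\kappa_0+\|h\|=1 .
$$

It suffices to prove the $\chi^2_1$ limit along it. Write $\Sigma_0,C_0,\Lambda_0$ for the limits of $\Sigma,C,\Lambda$.

Lindeberg–Feller and (7), applied to the stacked vectors, give $\sum_cx_c\Rightarrow\mathcal N(0,V)$ and $x'x\to_pV$. The same limits hold for $y$, because

$$
\Big\|\sum_c(y_c-x_c)\Big\|\le\rho,\qquad\|y'y-x'x\|\le\rho\,(2\|x\|+\rho).
$$

In particular, $\hat m$ and $\hat g-\gamma$ tend to zero in probability, so $\hat\Sigma\to_p\Sigma_0$ and $\hat C\to_pC_0$. By Slutsky's lemma,

$$
\big(\sqrt G\,\hat m,\ \sqrt G(\hat J-\gamma)\big)\Rightarrow(\xi,\omega),
$$

where $\xi\sim\mathcal N(0,\Sigma_0)$ and $\omega\sim\mathcal N(0,\Lambda_0)$. These vectors are jointly Gaussian and uncorrelated, hence independent.

It follows that $\kappa\sqrt G\,\hat J\Rightarrow J:=h+\kappa_0\omega$, jointly with $\sqrt G\,\hat m$. The vector $J$ is nonzero almost surely. If $\kappa_0=0$, then $\|h\|=1$. If $\kappa_0>0$, then $J$ has no atoms because $\Lambda_0\ne0$.

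Rescaling $\hat J$ does not change the statistic, so the continuous mapping theorem gives

$$
\mathrm K_G(\tau_0)\Rightarrow\frac{(\xi'\Sigma_0^{-1}J)^2}{J'\Sigma_0^{-1}J}.
$$

Given $J$, the right side is the square of a standard normal variable. Its law is therefore $\chi^2_1$. ∎
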